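# CONVERGENCE OF A NEWTON-LIKE METHOD BEYOND THE ONE-STEP CONTRACTION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-like method of Sahu, Singh and Zhao for equations with a nondifferentiable Lipschitz term in Banach spaces. The method mixes, with weight $\lambda$, approximate derivatives taken at the current iterate and at an auxiliary point. We prove a semilocal theorem that contains their convergence statement and, for $0<\lambda<1$, also applies when successive steps need not contract. The resulting stability condition is exact for $\lambda=1/2$. For exact Lipschitz derivatives and fixed $\lambda\in(0,1)$, auxiliary points within distance $\delta$ of the starting point cost only $O(\delta^4)$ in the Kantorovich condition, whereas the usual majorizing sequence loses a term of order $\delta$. The exponent $4$ is optimal. For exact Hölder derivatives of exponent $p>1/4$, auxiliary points equal to the starting point and small $\lambda>0$, the method converges up to and including the threshold of solvability.

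2020 *Mathematics Subject Classification.* 65J15, 47J25, 49M15.

*Key words and phrases.* Banach space, Newton-like method, nondifferentiable term, semilocal convergence, averaged iteration, Hölder condition.

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $D\subseteq X$ is open and convex, and $B(X,Y)$ is the space of bounded linear operators. We write $B_r[x]$ for a closed ball, $\mathbb N_0=\mathbb N\cup\{0\}$, and $\Phi$ for the set of nondecreasing functions from $[0,\infty)$ to itself. We are concerned with the equation

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:D\to Y$ is Fréchet differentiable and $G:D\to Y$ need not be.

For $G=0$, Bartle [6] replaced the derivative $F'_{x_n}$ in Newton's method by the derivative at an auxiliary point $z_n$. Vijesh and Subrahmanyam [20] used a convex combination of the two, and Sahu and Singh [17] extended that method to (1.1). Argyros and Hilout [4] worked with an approximation $A(x)\in B(X,Y)$ of $F'_x$. Sahu, Singh and Zhao [18] unified these schemes in the iteration

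$$x_{n+1}=x_n-\big(\lambda A(x_n)+(1-\lambda)A(z_n)\big)^{-1}\big(F(x_n)+G(x_n)\big),\quad n\in\mathbb N_0, \tag{1.2}$$

with $\lambda\in[0,1]$ and $z_n\in D$, and proved its semilocal convergence under $\omega$-type conditions.

The proof in [18] estimates each step by the preceding one. So does the general majorant theory of Newton-like methods, from Rheinboldt [16] and Chen and Yamamoto [9] to the refinements in [1, 3, 4]. To see what this requires, normalize the equation, let $k$ bound $\|I-F'_x\|$ and let $\kappa$ be a Lipschitz constant of $G$. Let $\gamma>0$ bound the distance between the operator inverted in (1.2) and $\lambda F'_{x_n}+(1-\lambda)I$. Even for linear scalar equations, the ratio of two successive steps can be $((1-\lambda)k+\kappa+\gamma)/(1-\lambda k-\gamma)$. With these data, one-step contraction therefore requires

$$k+\kappa+2\gamma<1. \tag{1.3}$$

The purpose of this paper is to replace (1.3) by

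$$k+\kappa+\frac{4\gamma^2}{2\gamma+\nu k}<1,\qquad \nu=\min\{\lambda,1-\lambda\}. \tag{1.4}$$

For fixed $0<\lambda<1$ and $\kappa<1$, the admissible error $\gamma$ is then of order $\sqrt{1-k-\kappa}$ instead of $1-k-\kappa$. Theorem 3.1 gives an explicit semilocal criterion of this kind and contains the convergence assertion of [18, Theorem 3.1]. For $\lambda=1/2$, convergence can fail when equality holds in (1.4), however small the initial residual is.

Theorem 3.3 carries the analysis to the threshold beyond which (1.1) may have no solution. It has two consequences for $A=F'$. In both, $\eta$ bounds the normalized initial residual.

- Let $F'$ be $L$-Lipschitz, $\|z_n-x_0\|\le\delta$ and $0<\lambda<1$. Then $2L\eta\le(1-\kappa)^2-C(L\delta)^4$ suffices, with $C=C(\lambda,\kappa)$. The usual majorizing sequence needs $2L\eta\le(1-\kappa-2(1-\lambda)L\delta)^2$. The exponent $4$ is optimal, and the statement is false for Bartle's method.
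- Let $F'$ be Hölder continuous with exponent $p>1/4$ and let $z_n=x_0$. For all sufficiently small $\lambda>0$, the method converges under the sharp solvability condition. This condition was known to suffice for the modified Newton method, which is the case $\lambda=0$ (Vertgeim [19], see also [13]). For Newton's method the known criteria leave a gap, called the "terra incognita" [2, 10, 12].

The idea is to view (1.2) as an implicit averaged iteration and to estimate all the distances $\|x_m-x_n\|$ together. Recursive bounds of this type, and the square-root gain they produce, come from the theory of Krasnosel'skii–Mann iterations of nonexpansive maps. We refer to Baillon and Bruck [5], Cominetti, Soto and Vaisman [11], Bravo and Cominetti [7] and, closest to our setting, the treatment of additive errors by Bravo, Cominetti and Pavez-Signé [8]. The pairing in Lemma 2.2 is a discrete reflection coupling, cf. [14]. In our problem the errors are proportional to the unknown steps, and the iterates must also be kept in the region where the equation is well conditioned.

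At $\lambda=0$ and $\lambda=1$, conditions (1.3) and (1.4) coincide, and we claim nothing new for Newton's method itself. The constants in Theorem 3.3 are not computed, and we do not know whether the exponent $1/4$ can be lowered. The paper ends with two sharpness examples and a numerical example.

## 2. Preliminaries

We fix $\lambda\in[0,1]$ and $\nu=\min\{\lambda,1-\lambda\}$. The following standard facts are used without further mention.

**Lemma 2.1** (see Rall [15])**.**

(a) *If $T\in B(X,X)$ and $\|I-T\|\le a<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-a)$.*

(b) *If $h:[0,1]\to X$ is differentiable and $\|h'(\tau)\|\le m(\tau)$ with $m$ nondecreasing, then $\|h(1)-h(0)\|\le\int_0^1m(\tau)\,d\tau$.*

Part (b) is the mean value inequality applied on fine partitions. The next lemma takes the place of the usual lemma on majorizing sequences.

**Lemma 2.2.** *Let $k,\kappa,g\ge0$, $S>0$ and $c>2g$ satisfy*

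$$k+\kappa+\frac{c^2}{c+\nu k}<1. \tag{2.1}$$

*Put*

$$P=1-\lambda k,\quad Q=(1-\lambda)k+\kappa,\quad \chi=\frac{\nu k}{c+\nu k},\quad \theta=\frac{Q+c}{P+c\chi}. \tag{2.2}$$

*Then $0<\theta<1$, $Q<P$ and $c\le P$. Further, let $w_0,\dots,w_J\in X$, and write $\hat w_n=(1-\lambda)w_n+\lambda w_{n+1}$ and $\sigma_n=\|w_{n+1}-w_n\|$. Suppose that*

$$\|w_{m+1}-w_{n+1}\|\le k\|\hat w_m-\hat w_n\|+\kappa\|w_m-w_n\|+g(\sigma_m+\sigma_n) \tag{2.3}$$

*for $0\le n<m<J$, and that*

$$\|w_{m+1}-w_0\|\le k\|\hat w_m-w_0\|+\kappa\|w_m-w_0\|+g\sigma_m+P(1-2g/c)S \tag{2.4}$$

*for $0\le m<J$. Then $\sigma_n\le S\theta^n$ for $0\le n<J$.*

*Proof.* We have $P-Q=1-k-\kappa>0$, $\theta>0$ and

$$1-\theta=\frac{1-k-\kappa-c^2/(c+\nu k)}{P+c\chi}>0. \tag{2.5}$$

Let $\rho=\theta\chi\in[0,1)$ and $\Delta=P\theta-Q$. By (2.2), $\Delta=c(1-\rho)>0$. Since $c\chi=\nu k(1-\chi)\le Q(1-\chi)$, we get

$$\nu k(\theta-\rho)=c\rho\qquad\text{and}\qquad P\rho\le(Q+c)\chi\le Q.$$

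In particular $c(1-\rho)=P\theta-Q\le P(1-\rho)$, so $c\le P$.

With the convention $0^0=1$, define

$$\beta_j=a_1(1-\theta^j)+a_2(1-\rho^j),\qquad a_1=\frac{(1-2g/c)S}{1-\theta},\quad a_2=\frac{2gS}{\Delta}.$$

Then $\beta_0=0$, $\beta_1=S$ and $\beta_j>0$ for $j\ge1$. For $j\ge1$ consider the linear expression

$$\mathcal L\beta_j=\Delta\beta_j+\nu k\big[\theta(\beta_j-\beta_{j-1})-(\beta_{j+1}-\beta_j)\big].$$

On the sequence $1-x^j$ it takes the value $\Delta(1-x^j)+\nu kx^{j-1}(1-x)(\theta-x)$. This equals $\Delta(1-\theta^j)$ for $x=\theta$, and $\Delta$ for $x=\rho$. Hence

$$\mathcal L\beta_j=a_1\Delta(1-\theta^j)+a_2\Delta>2gS,\qquad j\ge1. \tag{2.6}$$

Put $E=P(1-2g/c)S>0$. Since $P-Q=\Delta+P(1-\theta)$, we also have, for $j\ge0$,

$$P\beta_{j+1}-Q\beta_j=a_1(P-Q-\Delta\theta^j)+a_2\big(P-Q+(Q-P\rho)\rho^j\big)\ge E+2gS. \tag{2.7}$$

Let $\mu$ be the largest of the ratios $\|w_m-w_n\|/(\theta^n\beta_{m-n})$, $0\le n<m\le J$. Then $\sigma_n\le\mu S\theta^n$, so it suffices to exclude $\mu>1$. Assume that $\mu>1$.

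Suppose first that $\mu$ is attained at a pair $(m+1,n+1)$ with $0\le n<m$, and let $j=m-n$. We have

$$\begin{aligned}\hat w_m-\hat w_n={}&(1-\lambda-\nu)(w_m-w_n)+(\lambda-\nu)(w_{m+1}-w_{n+1})\\&+\nu(w_m-w_{n+1})+\nu(w_{m+1}-w_n),\end{aligned}$$

and all four coefficients are nonnegative. Inserting this in (2.3) and dividing by $\mu\theta^n$ gives

$$\theta\beta_j\le k\big[(1-\lambda-\nu)\beta_j+(\lambda-\nu)\theta\beta_j+\nu\theta\beta_{j-1}+\nu\beta_{j+1}\big]+\kappa\beta_j+2gS.$$

This says that $\mathcal L\beta_j\le2gS$, contrary to (2.6).

Thus $\mu$ is attained at a pair $(m+1,0)$. Then (2.4) gives $\mu(P\beta_{m+1}-Q\beta_m-gS)\le E$, and (2.7) yields $\mu\le1$, a contradiction. □

We now state our conditions on the problem. Let $M\in B(X,Y)$ be invertible and $B_R[x_0]\subseteq D$. Let $\eta,\kappa,\gamma\ge0$ and $\omega,\varphi\in\Phi$. For all $x,y\in B_R[x_0]$ and $n\in\mathbb N_0$ we assume:

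- $(\mathcal H1)$ $\|M^{-1}(F(x_0)+G(x_0))\|\le\eta$;
- $(\mathcal H2)$ $\|M^{-1}(F'_x-F'_y)\|\le\omega(\|x-y\|)$;
- $(\mathcal H3)$ $\|I-M^{-1}F'_x\|\le\varphi(\|x-x_0\|)$;
- $(\mathcal H4)$ $\|M^{-1}(G(x)-G(y))\|\le\kappa\|x-y\|$;
- $(\mathcal H5)$ $\|M^{-1}(\lambda(A(x)-F'_x)+(1-\lambda)(A(z_n)-M))\|\le\gamma$.

Natural choices of $M$ are $A(x_0)$ and $F'_{x_0}$. We write

$$\bar\omega(s)=\int_0^1\omega(\tau s)\,d\tau,\qquad K(t)=\int_0^t\varphi(s)\,ds,\qquad f(t)=\eta+K(t)+\kappa t-t,$$

$$U(x)=x-M^{-1}F(x),\qquad V(x)=-M^{-1}G(x),\qquad L_n(x)=\lambda A(x)+(1-\lambda)A(z_n).$$

The step is $d_n=x_{n+1}-x_n$, and the residual is

$$e(x)=\|M^{-1}(F(x)+G(x))\|=\|U(x)+V(x)-x\|.$$

If $x_n\in B_R[x_0]$, then $M^{-1}L_n(x_n)=I-\lambda U'_{x_n}+E_n$ with $\|E_n\|\le\gamma$. Therefore, whenever the denominator below is positive, $x_{n+1}$ is defined and

$$\|d_n\|\le\frac{e(x_n)}{1-\lambda\varphi(\|x_n-x_0\|)-\gamma},\qquad x_{n+1}=U(x_n)+\lambda U'_{x_n}d_n+V(x_n)-E_nd_n. \tag{2.8}$$

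The next lemma is the classical majorant estimate. We need it for finitely many steps only.

**Lemma 2.3.** *Assume $(\mathcal H1)$–$(\mathcal H5)$. Let $t_0=0$, $e_0=\eta$ and*

$$\begin{aligned}s_n&=\frac{e_n}{1-\lambda\varphi(t_n)-\gamma},\qquad t_{n+1}=t_n+s_n,\\ e_{n+1}&=(\lambda\bar\omega(s_n)+\kappa+\gamma)s_n+(1-\lambda)\big(K(t_{n+1})-K(t_n)\big).\end{aligned} \tag{2.9}$$

*If the denominators are positive for $n<N$, then*

$$e_N=f(t_N)+2\gamma t_N+\lambda\sum_{n<N}\int_0^{s_n}\big[\omega(s)-\varphi(t_n+s)+\varphi(t_n)\big]\,ds. \tag{2.10}$$

*If also $t_N\le R$, then $x_n$ is defined, $\|x_n-x_0\|\le t_n$ and $e(x_n)\le e_n$ for $n\le N$.*

*Proof.* By (2.9) and $e_n=(1-\lambda\varphi(t_n)-\gamma)s_n$, the difference $e_{n+1}-e_n$ equals

$$f(t_{n+1})-f(t_n)+2\gamma s_n+\lambda\big[\bar\omega(s_n)s_n-K(t_{n+1})+K(t_n)+\varphi(t_n)s_n\big].$$

Summation gives (2.10). The remaining assertion follows by induction. If it holds for $n<N$, then (2.8) gives $\|d_n\|\le s_n$, so $\|x_{n+1}-x_0\|\le t_{n+1}$. It also gives

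$$\begin{aligned}U(x_{n+1})+V(x_{n+1})-x_{n+1}={}&\lambda\big[U(x_{n+1})-U(x_n)-U'_{x_n}d_n\big]+(1-\lambda)\big[U(x_{n+1})-U(x_n)\big]\\&+V(x_{n+1})-V(x_n)+E_nd_n,\end{aligned}$$

and the right side has norm at most $e_{n+1}$. □

**Lemma 2.4.** *Assume $(\mathcal H1)$–$(\mathcal H5)$. Let $0\le t\le r\le R$, $S>0$, $v\ge0$ and $J\in\mathbb N$. Let $k=\varphi(r)$ and $g\ge\gamma+\lambda\bar\omega(3\lambda S)$, let $c>2g$ satisfy (2.1), and use the notation (2.2). Suppose that $x_N$ is defined and that*

$$\|x_N-x_0\|\le t,\quad e(x_N)\le P(1-2g/c)S,\quad f(t)+gS\le Pv,\quad t+Jv+3\lambda S\le r.$$

*Then, for $1\le j\le J$, the point $x_{N+j}$ is defined and*

$$\|d_{N+j-1}\|\le S\theta^{j-1},\qquad \|x_{N+j}-x_0\|\le t+jv,\qquad e(x_{N+j})\le(Q+g)S\theta^{j-1}. \tag{2.11}$$

*Proof.* Let $0\le j<J$, assume (2.11) for the indices $1,\dots,j$, and put $m=N+j$. Whether or not $j=0$, we have $e(x_m)\le(P+g)S$. Since $\gamma\le g<c/2\le P/2$, (2.8) shows that $x_{m+1}$ is defined and

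$$\|d_m\|\le\frac{P+g}{P-g}\,S\le3S.$$

Hence the points $y_n=x_n+\lambda d_n$, $N\le n\le m$, lie in $B_r[x_0]$. By (2.8) and $(\mathcal H2)$,

$$x_{n+1}=U(y_n)+V(x_n)+h_n,\qquad \|h_n\|\le\big(\gamma+\lambda\bar\omega(\lambda\|d_n\|)\big)\|d_n\|\le g\|d_n\| \tag{2.12}$$

for these $n$. On $B_r[x_0]$ the maps $U$ and $V$ have Lipschitz constants $k$ and $\kappa$.

Put $w_i=x_{N+i}$ for $0\le i\le j+1$. Subtracting two instances of (2.12) gives (2.3). Subtracting $U(x_N)+V(x_N)$ from (2.12) and using the bound on $e(x_N)$ gives (2.4). Lemma 2.2 now yields $\|d_m\|\le S\theta^j$.

Write $\|x_{m+1}-x_0\|=t+jv+\xi$. We must show that $\xi\le v$, and may suppose that $\xi>0$. Then $\|y_m-x_0\|\le\min\{r,\,t+jv+\lambda\xi\}$. Comparing (2.12) with $U(x_0)+V(x_0)$, we find

$$\begin{aligned}t+jv+\xi&\le\eta+K(\|y_m-x_0\|)+\kappa(t+jv)+gS\\&\le t+f(t)+(k+\kappa)jv+\lambda k\xi+gS.\end{aligned}$$

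As $k+\kappa<1$, it follows that $P\xi\le f(t)+gS\le Pv$.

In particular $x_{m+1}\in B_r[x_0]$, and (2.12) gives

$$e(x_{m+1})=\|U(x_{m+1})-U(y_m)+V(x_{m+1})-V(x_m)-h_m\|\le(Q+g)\|d_m\|.$$

This proves (2.11) for $j+1$. □

## 3. Convergence analysis

Our main theorem can be applied at any index $N$. For $N=0$, condition (A) involves only the initial data. For $N>0$ it can be checked on the computed iterate, or in advance with the bounds of Lemma 2.3. Condition (A) is the new criterion. Condition (B) is the classical one, and we keep it so that no case covered by [18] is lost.

**Theorem 3.1.** *Assume $(\mathcal H1)$–$(\mathcal H5)$. Let $S>0$, and suppose that the iterate $x_N$ of (1.2) is defined and $\|x_N-x_0\|\le t\le R$. Assume one of the following conditions.*

(A) *We have $t+3\lambda S\le R$ and, with $k=\varphi(t+3\lambda S)$ and $g=\gamma+\lambda\bar\omega(3\lambda S)$, there is $c>2g$ such that*

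$$k+\kappa+\frac{c^2}{c+\nu k}<1,\qquad e(x_N)\le(1-\lambda k)\Big(1-\frac{2g}c\Big)S,\qquad f(t)+gS\le0. \tag{3.1}$$

*In this case $\theta$ is given by (2.2).*

(B) *There are $a<1$ and $b$ such that $\|I-M^{-1}L_n(x)\|\le a$ and $\|M^{-1}(F'_x-L_n(x))\|\le b$ for all $x\in B_t[x_0]$ and all $n$, and*

$$\theta:=\frac{\bar\omega(S)+b+\kappa}{1-a}<1,\qquad \|d_N\|\le S,\qquad \|x_N-x_0\|+\frac S{1-\theta}\le t.$$

*Then the following statements hold.*

(a) *The iterates $x_n$, $n\ge N$, are defined, lie in $B_t[x_0]$ and converge to a solution $x^*$ of (1.1). For $n\ge N$,*

$$\|x_{n+1}-x_n\|\le S\theta^{n-N},\qquad \|x_n-x^*\|\le\frac{S\theta^{n-N}}{1-\theta}. \tag{3.2}$$

(b) *The solution is unique in $B_t[x_0]$. It is also unique in $B_s[x_0]$ if $t\le s\le R$ and $\kappa+\int_0^1\varphi(t+\tau(s-t))\,d\tau<1$.*

*Proof.* (a) **Step 1.** The iterates lie in $B_t[x_0]$, the first estimate in (3.2) holds, and $e(x_n)\to0$.

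Under (A), apply Lemma 2.4 with $r=t+3\lambda S$, $v=0$ and arbitrary $J$.

Under (B), suppose that $\|d_i\|\le S\theta^{i-N}$ for $N\le i\le n$. Then $x_{n+1}\in B_t[x_0]$, so $x_{n+2}$ is defined. From

$$F(x_{n+1})+G(x_{n+1})=F(x_{n+1})-F(x_n)-L_n(x_n)d_n+G(x_{n+1})-G(x_n)$$

we get $e(x_{n+1})\le(\bar\omega(S)+b+\kappa)\|d_n\|$. Thus $\|d_{n+1}\|\le\theta\|d_n\|$, and the claim follows by induction.

**Step 2.** The iterates converge to a solution.

By Step 1 the sequence is Cauchy, and summation gives the second estimate in (3.2). Since $e$ is continuous on $B_R[x_0]$, the limit satisfies $e(x^*)=0$.

(b) The solutions of (1.1) are the fixed points of $U+V$. On $B_t[x_0]$ this map has Lipschitz constant $k+\kappa<1$ under (A), and $a+b+\kappa<1$ under (B). If $y^*\in B_s[x_0]$ is a solution, then

$$\|y^*-x^*\|\le\Big(\kappa+\int_0^1\varphi(t+\tau(s-t))\,d\tau\Big)\|y^*-x^*\|,$$

so $y^*=x^*$. □

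**Remark 3.2.** Assume the hypotheses of [18, Theorem 3.1]. We use its notation, but write $\eta'$ for its bound on $\|x_1-x_0\|$. Then $(\mathcal H1)$–$(\mathcal H5)$ hold with $M=A(x_0)$, $R=r^*$, $\eta=e(x_0)$, the same $\omega$, and

$$\varphi=\omega_0+\omega_2+l_0+l_2,\quad \kappa=\omega_3(r^*),\quad \gamma=\lambda(\omega_2(r^*)+l_2)+(1-\lambda)(\omega_0(\delta)+l_0).$$

For $(\mathcal H4)$, bisect the segment $[x,y]$. Take $N=1$, $t=r^*$, $S=\psi_0\eta'$ and

$$a=l_0+\lambda\omega_0(r^*)+(1-\lambda)\omega_0(\delta),\qquad b=l_2+\lambda\omega_2(r^*)+(1-\lambda)\big(\omega(r^*+\delta)+\omega_2(\delta)\big).$$

The bound $\|x_2-x_1\|\le\psi_0\eta'$ is shown in Step 1 of the proof in [18]. Since $\bar\omega(S)\le H\omega(\eta')$, we have $\theta\le\psi(r^*)<1$, and the equation defining $r^*$ gives $\eta'+S/(1-\theta)\le r^*$. So (B) holds. Example 3.10 satisfies (A) and violates the hypotheses of [18].

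We turn to Hölder majorants. Let $k_0,\kappa\ge0$ with $k_0+\kappa<1$, let $L_0>0$ and $\Lambda\ge1$, and put

$$\begin{gathered}\varphi(t)=k_0+L_0t^p,\qquad \omega(t)=\Lambda L_0t^p,\\ R=\Big(\frac{1-k_0-\kappa}{L_0}\Big)^{1/p},\qquad \eta^*=\frac p{1+p}(1-k_0-\kappa)R.\end{gathered} \tag{3.3}$$

No convergence theorem based on these data can allow $\eta>\eta^*$. Indeed, on $\mathbb R$ take $x_0=0$, $M=1$, $G(x)=-\kappa x$ and

$$F(x)=(1-k_0)x-\frac{L_0}{1+p}\max\{x,0\}^{1+p}-\eta.$$

Then $(\mathcal H1)$–$(\mathcal H4)$ hold, while $F+G\le\eta^*-\eta<0$ everywhere.

**Theorem 3.3.** *Let $k_0,\kappa\ge0$ with $k_0+\kappa<1$, and let $(\lambda_0,p_0,\Lambda_0)$ satisfy either*

(I) *$\lambda_0=0$, $\;1/4<p_0\le1$ and $\Lambda_0\ge1$, or*

(II) *$0<\lambda_0<1$ and $p_0=\Lambda_0=1$.*

*Then there are a neighbourhood $W$ of this triple in $[0,1)\times(1/4,1]\times[1,\infty)$ and a constant $C$, depending only on the triple, $k_0$ and $\kappa$, with the following property. Let $(\lambda,p,\Lambda)\in W$ with $\lambda>0$, let $(\mathcal H1)$–$(\mathcal H5)$ hold with the data (3.3), and suppose that*

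$$\eta\le\eta^*\Big(1-C\frac{\gamma^4}{\nu^2}\Big). \tag{3.4}$$

*Then the sequence (1.2) is defined, lies in $B_R[x_0]$ and converges to a solution of (1.1).*

*Proof.* After dividing the norm of $X$ by $R$, we have $R=1$ and $L_0=1-k_0-\kappa$. Then

$$f(t)=\eta-\eta^*+\int_t^1(1-\kappa-\varphi(s))\,ds.$$

Since $p_0>1/4$, we can fix $\alpha\in(3/2,2)$ with $\alpha p_0>1/2$. Since $\alpha<2$, comparison of first-order terms shows that we can fix $\varepsilon\in(0,1/2)$ with

$$\frac{1+\varepsilon^2}{1-\varepsilon^2}\exp\big(-2\varepsilon(1-\varepsilon)^6\big)\le(1-\varepsilon)^\alpha. \tag{3.5}$$

Put $\ell=L_0p_0/(1-\varepsilon/2)$. We have $1-\kappa-\varphi(1-u)=L_0(1-(1-u)^p)$. So we can choose a bounded neighbourhood $W$ and $u_0\in(0,1)$ such that, on $W$,

$$(1-\varepsilon)\ell u\le1-\kappa-\varphi(1-u)\le\ell u\qquad\text{for }0<u\le u_0. \tag{3.6}$$

We also arrange that $\lambda_1:=\sup_W\lambda<1$ and $\inf_W\alpha p>1/2$. The symbols $O$ and $o$ below refer to $u\to0$ and are uniform on $W$.

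We say that $x_N$ is *at level $u$* if $\|x_N-x_0\|\le1-u$ and $e(x_N)\le u^\alpha$.

**Step 1.** There is $a_0>0$ such that, after decreasing $u_0$, the following holds. Let $\lambda>0$, $\eta\le\eta^*$, $0<u\le u_0$ and $\gamma\le a_0\sqrt{\nu u}$, and let $x_N$ be at level $u$.

(i) If $\ell u^2\le\eta^*-\eta$, the later iterates are defined, lie in $B_1[x_0]$ and converge to a solution.

(ii) In any case, some later iterate is at level $(1-\varepsilon)u$. The iterates in between lie in $B_1[x_0]$, and the steps leading to it have total length $O(u^{\alpha-1})$.

To prove this, put $t=1-u$, $r=1-(1-\varepsilon)u$, $k=\varphi(r)$, $P=1-\lambda k$ and $w=1-k-\kappa$. Then

$$1-\lambda_1\le P\le1,\qquad (1-\varepsilon)^2\ell u\le w\le\ell u,$$

and $k\ge(1-\kappa)/2$ for small $u$. Define

$$c=\sqrt{\varepsilon\nu kw},\qquad g=\frac{\varepsilon^2c}2,\qquad S=\frac{u^\alpha}{(1-\varepsilon^2)P},\qquad v=\frac{(1+\varepsilon)\ell u^2}{2P}.$$

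We have $c^2/(c+\nu k)\le\varepsilon w$, so (2.1) holds. Also $P(1-2g/c)S=u^\alpha$, and $g\ge2a_0\sqrt{\nu u}$ for a constant $a_0>0$ depending only on $\varepsilon,\ell,\kappa$.

Since $\lambda^2\le\nu/(1-\lambda_1)$, we have $\lambda\bar\omega(3\lambda S)=O(\lambda u^{\alpha p})=o(\sqrt{\nu u})$. Moreover $gS=O(u^{\alpha+1/2})=o(u^2)$. Hence, for $u_0$ small enough,

$$g\ge\gamma+\lambda\bar\omega(3\lambda S),\qquad gS\le\frac{\varepsilon\ell u^2}2,\qquad 3S+2v\le\varepsilon^2u,\qquad c\le\varepsilon P.$$

Together with (3.6), this gives

$$f(t)+gS\le\eta-\eta^*+Pv\le\eta-\eta^*+\ell u^2.$$

In case (i), Lemma 2.4 therefore applies with $0$ in place of $v$ and with every $J$. Convergence follows as in Theorem 3.1.

For (ii), apply Lemma 2.4 with $J=\lfloor(\varepsilon u-3S)/v\rfloor$. Then $(J-1)v\ge\varepsilon(1-\varepsilon)u>0$. By (2.5),

$$1-\theta\ge\frac{(1-\varepsilon)w}{P+c}\ge\frac{(1-\varepsilon)^4\ell u}P.$$

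Consequently $(J-1)(1-\theta)\ge2\varepsilon(1-\varepsilon)^6$. Since $Q+g\le(1+\varepsilon^2)P$, (2.11) and (3.5) yield

$$e(x_{N+J})\le\frac{1+\varepsilon^2}{1-\varepsilon^2}\,u^\alpha\theta^{J-1}\le\big((1-\varepsilon)u\big)^\alpha.$$

The iterates up to $x_{N+J}$ lie in $B_r[x_0]$. The steps have total length at most $JS\le\varepsilon uS/v=O(u^{\alpha-1})$. This proves (ii).

**Step 2.** There are $N$, $u_1\in(0,u_0]$ and $\gamma_0>0$ such that, after shrinking $W$, the iterates $x_0,\dots,x_N$ lie in $B_1[x_0]$ and $x_N$ is at level $u_1$ whenever $\eta\le\eta^*$ and $\gamma\le\gamma_0$.

In this step we may replace $\eta$ by $\eta^*$, since $(\mathcal H1)$ remains true. First run (2.9) with the parameters $(\lambda_0,p_0,\Lambda_0)$ and $\gamma=0$. In both cases (I) and (II) the last term of (2.10) vanishes, so $e_n=f(t_n)$. For $0\le t<1$,

$$0<f(t)<(1-\kappa-\varphi(t))(1-t)\le(1-\lambda_0\varphi(t))(1-t).$$

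Thus all the denominators are positive and $t_n<t_{n+1}<1$. Since $t_{n+1}-t_n\ge f(t_n)$, we have $t_n\to1$.

Choose $N$ so large that $u_1=(1-t_N)/2$ satisfies $2u_1\le u_0$ and $2\ell u_1^2<u_1^\alpha$. By (3.6),

$$t_N<1-u_1\qquad\text{and}\qquad e_N\le2\ell u_1^2<u_1^\alpha.$$

The first $N$ steps of (2.9) depend continuously on $(\lambda,p,\Lambda,\gamma)$. So the inequalities $t_N<1-u_1$ and $e_N<u_1^\alpha$, and the positivity of the denominators, persist for nearby parameters. Lemma 2.3 proves the claim.

**Step 3.** The iterates converge to a solution.

Note that $\eta^*\ge L_0/5$, and take

$$C=\max\Big\{\frac1{\gamma_0^4},\ \frac1{a_0^4u_1^2},\ \frac{20\ell}{a_0^4L_0}\Big\}.$$

Since $\eta\ge0$, condition (3.4) implies

$$\gamma\le\gamma_0,\qquad \gamma\le a_0\sqrt{\nu u_1},\qquad \gamma^4\le a_0^4\nu^2\,\frac{\eta^*-\eta}{4\ell}. \tag{3.7}$$

By Step 2, Step 1 applies at level $u_1$. Suppose that it applies at a level $u$. If $\ell u^2\le\eta^*-\eta$, we are done by (i). Otherwise (ii) leads to the level $u'=(1-\varepsilon)u>u/2$. The last inequality in (3.7) then gives $\gamma\le a_0\sqrt{\nu u'}$, so Step 1 applies again.

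If case (i) never occurs, the iterates pass through all the levels $(1-\varepsilon)^iu_1$. As $\alpha>1$, the sum of all step lengths is finite, so $\{x_n\}$ converges in $B_1[x_0]$. The residuals tend to zero along a subsequence, and hence the limit solves (1.1). □

The first corollary is the stability statement announced in the introduction.

**Corollary 3.4.** *Let $R,\gamma>0$ and $k,\kappa\ge0$ satisfy (1.4), and let $\omega\in\Phi$ with $\omega(0+)=0$. There is $\eta_0>0$, depending only on these data and $\lambda$, such that (1.2) converges to a solution of (1.1) whenever $(\mathcal H1)$–$(\mathcal H5)$ hold with $\varphi\equiv k$ and $\eta\le\eta_0$.*

*Proof.* By (1.4), some $c>2\gamma$ satisfies (2.1). Take $t=R/2$, and choose $S>0$ so small that $3\lambda S\le t$, $2g<c$ and $gS<(1-k-\kappa)t$. Then (3.1) holds with $N=0$ for all small $\eta$. □

In the next two corollaries $A=F'$, the operator $M=F'_{x_0}$ is invertible, and $(\mathcal H1)$ and $(\mathcal H4)$ hold with $\kappa<1$.

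**Corollary 3.5.** *Let $0<\lambda<1$. There is $C=C(\lambda,\kappa)$ with the following property. Suppose that $\|M^{-1}(F'_x-F'_y)\|\le L\|x-y\|$ on $D$, that $B_R[x_0]\subseteq D$ for $R=(1-\kappa)/L$, and that $\|z_n-x_0\|\le\delta$ for all $n$. If*

$$2L\eta\le(1-\kappa)^2-C(L\delta)^4,$$

*then (1.2) converges to a solution of (1.1).*

*Proof.* Use case (II) of Theorem 3.3 with $k_0=0$ and $\gamma=(1-\lambda)L\delta$. □

**Corollary 3.6.** *Let $z_n=x_0$, $1/4<p\le1$ and $L\ge L_0>0$. Suppose that $(\mathcal H2)$ and $(\mathcal H3)$ hold with $\omega(t)=Lt^p$, $\varphi(t)=L_0t^p$ and $R=((1-\kappa)/L_0)^{1/p}$, and that*

$$L_0\eta^p\le(1-\kappa)^{1+p}\Big(\frac p{1+p}\Big)^p.$$

*Then (1.2) converges to a solution of (1.1) in each of the following cases:*

(a) *$0<\lambda\le\lambda^*$, where $\lambda^*>0$ depends only on $p$, $L/L_0$ and $\kappa$;*

(b) *$0<\lambda<1$, and $p$ and $L/L_0$ are sufficiently close to $1$ in terms of $\lambda$ and $\kappa$.*

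*Proof.* Here $k_0=\gamma=0$, and the displayed inequality says that $\eta\le\eta^*$. Use cases (I) and (II) of Theorem 3.3. □

**Remark 3.7.** The majorizing sequence (2.9) cannot give these two corollaries. For their data the integrands in (2.10) are nonnegative. If the denominators stay positive and $t_n\to t^*<\infty$, then $e_n\to0$, and so $f(t^*)+2\gamma t^*\le0$. In Corollary 3.5 this forces

$$2L\eta\le(1-\kappa-2(1-\lambda)L\delta)^2.$$

In Corollary 3.6, let $\eta=\eta^*$ and let $p<1$ or $L>L_0$. Then the term $n=1$ in (2.10) is positive. This would give $f(t^*)<0$, although $f\ge0$.

Our first example shows that Corollary 3.4 is exact for $\lambda=1/2$.

**Example 3.8.** Let $\lambda=1/2$, and let $k,\gamma>0$ and $\kappa\ge0$ give equality in (1.4). Put $u=1-k-\kappa$ and $\rho=k/(4\gamma+k)$. Then

$$u=2\gamma(1-\rho),\qquad \frac k2\Big(\rho+\frac1\rho\Big)=1-\kappa,\qquad 2\gamma\le u+\frac k2\le1-\frac k2.$$

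Let $D=X=Y=\ell^\infty(\mathbb Z)$ and $(Tx)(i)=x(i-1)$. Take $F=I-kT$, $G=-\kappa T^2$ and $M=I$. For $0<\sigma\le R/2$ define

$$\phi(j)=\sigma\operatorname{sgn}(j)\,(1-\rho^{|j|}),\qquad x_n(i)=\phi(2n-i).$$

The points $x_n$ are distinct and lie in $B_R[x_0]$, and $\|d_n\|=2\sigma(1-\rho)$ for all $n$. Let

$$h_n=x_{n+1}-\tfrac k2T(x_n+x_{n+1})-\kappa T^2x_n.$$

With $j=2n+2-i$, we have

$$h_n(i)=(1-\kappa)\phi(j)-\tfrac k2\big(\phi(j-1)+\phi(j+1)\big)=\sigma u\operatorname{sgn}(j).$$

Thus $\|h_n\|=\gamma\|d_n\|$. By the Hahn–Banach theorem there are operators $E_n$ of norm $\gamma$ with $E_nd_n=-h_n$.

Set $A(x_n)=I-kT+2E_n$, set $A=I-kT$ elsewhere in $B_R[x_0]$, and set $A=I$ outside this ball. Choose the $z_n$ outside the ball. Then $(\mathcal H1)$–$(\mathcal H5)$ hold with $\omega=0$, $\varphi\equiv k$ and $\eta=2\sigma$.

The operator $L_n(x_n)=I-\frac k2T+E_n$ is invertible because $k/2+\gamma<1$, and $L_n(x_n)d_n=-F(x_n)-G(x_n)$. So $\{x_n\}$ is the sequence (1.2). It does not converge, however small $\eta>0$ is.

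The second example shows that the exponent $4$ in Corollary 3.5 is optimal, even for quadratic equations with $G=0$.

**Example 3.9.** Let $0\le\lambda<1$ and $0<\delta<1$. Put

$$\gamma=(1-\lambda)\delta,\quad q=1-\frac{\gamma^2}{2\nu+\gamma},\quad \eta=q-\frac{q^2}2,\quad m=\lambda q+\mathrm i\gamma,\quad \sigma=\frac{\bar m}{|m|}.$$

Then $0<q<1$ and $|m|<1$. On $D=X=Y=\mathbb C^2$ with the norm $|\zeta|+|w|$, let

$$F(\zeta,w)=\big(\zeta-\zeta^2/2-\eta,\ (1-\sigma\zeta)w\big),\qquad G=0,\qquad A=F',\qquad x_0=0.$$

We have $F'_{(\zeta,w)}(a,b)=((1-\zeta)a,\ (1-\sigma\zeta)b-\sigma wa)$. Hence $F'_0=I$, $\|F'_x-F'_y\|=\|x-y\|$ and $\|F(0)\|=\eta$. Since $F'$ is affine, $L_n(x_n)=F'_{\lambda x_n+(1-\lambda)z_n}$.

For a large integer $N$, choose $z_n=0$ for $n<N$, $z_N=(0,\delta)$, and $z_n=(\mathrm i\delta,0)$ for $n>N$. Write $x_n=(\zeta_n,w_n)$. For $n\le N$,

$$\zeta_{n+1}=\zeta_n+(q-\zeta_n)\frac{1-(q+\zeta_n)/2}{1-\lambda\zeta_n}.$$

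This recursion increases strictly from $0$ towards $q$, so $\zeta_{N+1}$ is as close to $q$ as we wish. Also $w_N=0$ and

$$w_{N+1}=\frac{\sigma\gamma(\zeta_{N+1}-\zeta_N)}{1-\sigma\lambda\zeta_N}\ne0.$$

For $n>N$, with $m_n=\lambda\zeta_n+\mathrm i\gamma$,

$$\zeta_{n+1}=\zeta_n-\frac{\zeta_n-\zeta_n^2/2-\eta}{1-m_n},\qquad w_{n+1}=\frac{\sigma\big(\zeta_n-m_n+\lambda(\zeta_{n+1}-\zeta_n)\big)}{1-\sigma m_n}\,w_n.$$

The first recursion has the fixed point $q$, with multiplier $(q-m)/(1-m)$ of modulus less than one. So, if $N$ is large, $\zeta_n$ stays close to $q$ and converges to it, and all the iterates are defined. The factor in the second recursion is then never zero, and its modulus tends to $|q-m|/(1-|m|)$.

The numbers $m$ and $q-m$ have nonnegative real parts with sum $q$, and imaginary parts $\pm\gamma$. One of them has real part $\nu q$, and its modulus exceeds $\nu q$ by at least $\gamma^2/(2\nu q+\gamma)\ge1-q$. The modulus of the other strictly exceeds its real part. Therefore $|m|+|q-m|>1$, and $|w_n|\to\infty$.

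Thus (1.2) diverges with $L=1$, $\kappa=0$ and

$$2\eta=1-\frac{\gamma^4}{(2\nu+\gamma)^2}.$$

For $0<\lambda<1$ it follows that $C(L\delta)^4$ in Corollary 3.5 cannot be replaced by $o((L\delta)^4)$. For $\lambda=0$, divergence already occurs at $2\eta=1-\delta^2$.

We close with a numerical application of condition (A).

**Example 3.10.** In $C[0,1]$ consider (1.1) with

$$F(x)(s)=x(s)-\tfrac12x(s^2)^2-\tfrac{12}{25}-\tfrac1{400}\cos\pi s,\qquad G(x)(s)=\tfrac1{100}\big|x(s)-\tfrac45\big|.$$

Let $A=F'$, $\lambda=1/2$ and $x_0\equiv4/5$, and let $\{z_n\}$ be any sequence with $\|z_n\|\le1/5$. With $M=I$ and $R=0.06$, conditions $(\mathcal H1)$–$(\mathcal H5)$ hold for

$$\eta=0.0025,\quad \omega(t)=t,\quad \varphi(t)=0.8+t,\quad \kappa=0.01,\quad \gamma=0.1.$$

Take $N=0$, $t=0.036$, $S=0.016$ and $c=0.3$. Then $k=0.86$, $g=0.106$ and

$$k+\kappa+\frac{c^2}{c+\nu k}<0.994,\qquad (1-\lambda k)\Big(1-\frac{2g}c\Big)S=0.0026752,\qquad f(t)+gS=-0.001996.$$

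So (3.1) holds. For every such $\{z_n\}$, the sequence (1.2) converges to the only solution in $B_{0.06}[x_0]$, and (3.2) holds with $\theta<0.992$.

Condition (1.3) fails here, since $\varphi(0)+\kappa+2\gamma=1.01$. The hypotheses of [18, Theorem 3.1] fail for every choice of majorants. Indeed, conditions $(\mathcal C3)$ and (2.2) of that paper imply $\|A(x_0)^{-1}(A(z_0)-A(x_0))\|<2$. In this example $(A(z_0)-A(x_0))\mathbf 1\ge0.6$ pointwise, and $A(x_0)^{-1}$ is a positive operator that maps the constant function $\mathbf 1$ to $5\cdot\mathbf 1$. The norm in question is therefore at least $3$.
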